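# A CONVERSE THEOREM FOR THE BOOTSTRAP VARIANCE OF THE SAMPLE MEDIAN

Claude

*Autonomous unpublished manuscript*

Ghosh, Parr, Singh and Babu (1984) showed that the bootstrap variance of the sample median can diverge although the median and its bootstrap version are asymptotically normal. We ask whether, conversely, the variance can be stable while normality fails, and prove that it cannot. Let the observations be iid with an arbitrary distribution function $F$. If, with probability at least $1-\delta$, the bootstrap variance is within relative error $\delta$ of a positive constant, then the law of the median is within Kolmogorov distance $C(\log 1/\delta)^{-1/2}$ of the normal law with that variance, centered at the population median $\mu$. Here $C$ is absolute, and no better order holds uniformly in $F$. In particular, if $n$ times the bootstrap variance converges in probability to a positive finite constant, then $F'(\mu)$ exists and the constant is $1/(4F'(\mu)^2)$. We also show that no $F$ permits a relative error of smaller order than $n^{-1/4}$.

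*AMS subject classifications.* Primary 62E20; secondary 62G09, 62E10.

*Key words and phrases.* Bootstrap, median, relative stability, Raikov's theorem, variance stabilization.

## 1. Introduction and notation.

Let $X_1,\dots,X_n$ be iid with distribution function $F$, on which we place no conditions. Put $Q(u)=\inf\{t: F(t)\ge u\}$ and $\mu=Q(1/2)$. The sample median $m_n$ is the $r$th order statistic, where $r=\lceil n/2\rceil$. Let $m_n^*$ be the median of $n$ draws with replacement from the sample, and let $P_*$, $E_*$, $V_*$ denote probability, expectation and variance given the sample. The estimator of Maritz and Jarrett (1978) and Efron (1979) is
$$\hat\sigma_n^2=V_*[\sqrt n(m_n^*-m_n)].$$
Throughout, $Z$ is standard normal with density $\varphi$ and distribution function $\Phi$. The letters $C$ and $c$ denote positive absolute constants which may change from line to line.

Suppose for the moment that $F$ has a positive continuous derivative $f$ near $\mu$. Then $\sqrt n(m_n-\mu)$ has the limit law $N(0,1/(4f^2(\mu)))$, and almost surely so does its bootstrap version (Bickel and Freedman, 1981; see also Singh, 1981). Ghosh, Parr, Singh and Babu (1984) gave such an $F$ for which $\hat\sigma_n^2\to\infty$ a.s., and proved strong consistency when some absolute moment of positive order is finite. Babu (1986) weakened this to $E\log(1+|X_1|)<\infty$. Under further smoothness, Hall and Martin (1988) found that the relative error has exact order $n^{-1/4}$. For the $m$ out of $n$ bootstrap, see Banerjee and Chakrabarty (2025).

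All of this work assumes regularity at $\mu$ and deduces the behavior of $\hat\sigma_n^2$. The converse results known to us start from the whole bootstrap *distribution*. See Giné and Zinn (1989) for the mean, Huang, Sen and Shao (1996) and Knight (1998) for nonregular quantiles, and Fang and Santos (2019) for directionally differentiable functionals.

The example of Ghosh et al. shows that convergence of the distribution does not give convergence of the variance. It suggests the opposite question. Suppose we know only that, for some $\sigma>0$ and some small $\delta$,
$$P(|\hat\sigma_n^2/\sigma^2-1|>\delta)\le\delta. \tag{1.1}$$
Must the median be nearly normal, and must $\sigma^2$ be the right variance? For sums of centered, negligible summands, Raikov's theorem links asymptotic normality in this way with stability of the sum of squares (Gnedenko and Kolmogorov, 1954, Section 28).

For the median there are two reasons for doubt. Remote observations, which can drive $\hat\sigma_n^2$ to infinity, might instead add a stable finite amount to it. Also, an irregularity of $F$ near $\mu$ might leave no trace in the variance. An example shows that the second doubt is nearly justified.

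**EXAMPLE.** Let $n\ge C$ and $n^{-1/4}(\log n)^4\le\delta\le c$, and put $d=(\log 1/\delta)^{-1/2}$. Let $F$ be the law of a uniform variable on $(-1,1)$, rounded up to a multiple of $d/\sqrt n$. Then (1.1) holds with $\sigma^2=1+d^2/12$. Yet the law of $m_n$ is at Kolmogorov distance at least $c(\log 1/\delta)^{-1/2}$ from every continuous law.

To verify this, and for later use, we pass to uniform variables. Let $W_1,\dots,W_n$ be iid uniform on $(-\sqrt n,\sqrt n)$, with distribution function $\Lambda(x)=1/2+x/(2\sqrt n)$ there, and take $X_i=Q(\Lambda(W_i))$. Let $\Gamma$, $\xi$ and $\xi^*$ be the empirical distribution function, median and bootstrap median of the $W_i$. The function
$$G(x)=\sqrt n\,\{Q(\Lambda(x))-\mu\}/\sigma,\qquad |x|<\sqrt n,$$
is nondecreasing and left continuous, with $G(0)=0$. We have
$$\sqrt n(m_n-\mu)/\sigma=G(\xi),\qquad \hat\sigma_n^2/\sigma^2=V_*G(\xi^*).$$
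If $B(p)$ is the probability that a binomial $(n,p)$ variable is at least $r$, then
$$P(\xi\le x)=B(\Lambda(x)),\qquad P_*(\xi^*\le x)=B(\Gamma(x)).$$
Put $\alpha(x)=2\sqrt n\{\Gamma(x)-\Lambda(x)\}$ and $A=\sup|\alpha|$. The following facts are standard; part (iii) is a version of Theorem 2 of Singh (1981).

**LEMMA 1.** (i) $\sup_x|P(\xi\le x)-\Phi(x)|\le Cn^{-1/2}$.

(ii) *For $t>0$, both $P(A>t)$ and $P_*(|\xi^*|>A+t)$ are at most $2e^{-t^2/2}$.*

(iii) *For $n\ge C$ there is an event $\Omega_n$, of probability at least $1-C/n$, on which $A\le\log n$, $|\xi|\le 1+\log n$ and*
$$\sup_x|P_*(\xi^*-\xi\le x)-\Phi(x)|\le Cn^{-1/4}\log n .$$

PROOF. Part (i) follows from the Berry–Esseen theorem for $|x|\le\sqrt n/2$, and from monotonicity for other $x$. The first bound in (ii) is the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). The second is Hoeffding's inequality, applied to $B(\Gamma(x))$ at $x=\pm(A+t)$.

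For (iii), apply Bernstein's inequality on a grid of mesh $n^{-1/2}$ and use the monotonicity of $x+\alpha(x)$. With probability at least $1-C/n$, we get $A\le\log n$ and
$$|\alpha(x)-\alpha(0)|\le Cn^{-1/4}\log n\qquad(|x|\le2\log n).$$
Since $\Gamma(\xi)=r/n$, we have $|\xi+\alpha(\xi)|\le n^{-1/2}$. Hence $|\xi|\le1+\log n$, and $\alpha(x)=-\xi+O(n^{-1/4}\log n)$ for $|x|\le 2\log n$. By (i), $B(\Gamma(x))=\Phi(x+\alpha(x))+O(n^{-1/2})$. This gives the approximation for $|x|\le2\log n$, and monotonicity extends it to all $x$. ∎

Write $v_g(\theta)=\operatorname{Var}g(\theta+Z)$. If $g$ is monotone and $|g|\le M$, integration by parts gives
$$|V_*g(\xi^*)-v_g(\xi)|\le CM^2n^{-1/4}\log n\quad\text{on }\Omega_n. \tag{1.2}$$

In the Example, $\sqrt n\,m_n=g(\xi)$, where $g(x)=d\lceil x/d\rceil=x+d/2+s(x)$. The function $s$ has period $d$, mean zero and mean square $d^2/12$. Normal smoothing multiplies the $k$th Fourier coefficients of $s$ and $s^2$ by $e^{-2\pi^2k^2/d^2}$. Therefore $v_g(\theta)=1+d^2/12+O(\delta^2)$, uniformly in $\theta$.

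Truncate the argument of $g$ at $\pm2\log n$, apply (1.2), and bound the truncation error by Lemma 1(ii). This gives $\hat\sigma_n^2=v_g(\xi)+O(n^{-1/4}\log^3n)$ on $\Omega_n$, and (1.1) follows. Finally, $P(m_n=0)=P(-d<\xi\le0)\ge cd$ by Lemma 1(i), which proves the last assertion of the Example.

We shall show that, up to a constant factor, nothing worse than the Example can occur. For every $n$ and $F$, condition (1.1) puts $\sqrt n(m_n-\mu)$ within Kolmogorov distance $C(\log1/\delta)^{-1/2}$ of $N(0,\sigma^2)$. Section 2 deals with the two doubts raised above, and Section 3 contains the theorems.

## 2. Three lemmas.

Let $\mathcal G$ be the class of nondecreasing functions on the line with $|g(x)-g(y)|\le12(1+|x-y|)$. For $f$ of polynomial growth, define the entire function
$$Hf(z)=\int f(x)\varphi(x-z)\,dx .$$
Since $|\varphi(x-iy)|=e^{y^2/2}\varphi(x)$, for real $\theta$ and $y$ we have
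$$|Hf(\theta+iy)|\le e^{y^2/2}E|f(\theta+Z)|. \tag{2.1}$$
For $g\in\mathcal G$ put $u=Hg$. Then $v_g=H(g^2)-u^2$ is entire, and for every complex constant $w$,
$$(u-w)^2=H[(g-w)^2]-v_g. \tag{2.2}$$
Taking $w=g(\theta)$ gives
$$|v_g(\theta+iy)|\le Ce^{y^2}. \tag{2.3}$$
When $v_g$ is bounded, the square on the left of (2.2) halves the exponent that (2.1) would give for $u$. The next two lemmas rest on this gain.

**LEMMA 2.** *If $g\in\mathcal G$ and $v_g(\theta)=1$ for all real $\theta$, then $g(x)-x$ is constant.*

PROOF. By analyticity, $v_g=1$ on the whole plane. So (2.1) and (2.2) give $|u(\theta+iy)-g(\theta)|\le Ce^{y^2/4}$. Since $Ee^{(y+Z)^2/4}=\sqrt2e^{y^2/2}$, the formula
$$\tilde g(z)=Eu(z+iZ) \tag{2.4}$$
defines an entire function with $|\tilde g(\theta+iy)-g(\theta)|\le Ce^{y^2/2}$. If $Z'$ is an independent copy of $Z$, the mean value property gives
$$H\tilde g(\theta)=Eu(\theta+Z'+iZ)=u(\theta).$$
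By completeness of the normal location family, $g=\tilde g$ almost everywhere, and hence everywhere by monotonicity.

Thus $g$ is entire, and by Cauchy's estimate $g'$ is bounded on every horizontal strip. Shifting the line of integration, we see that $Hf(z)=Ef(z+Z)$ for complex $z$ whenever $f$ is a polynomial in $g$. For such $f$, (2.1) also holds with complex $\theta$.

Let $N(t)=\sup_x|g'(x+it)|$. The function $\log N$ is even, and it is convex by the three lines theorem. Also $N(0)\ge1$, since $1=v_g(0)\le N(0)^2$. If $\operatorname{Im}z=t$ and $x$ is real, then
$$E|g(z+x+Z)-g(z)|^2\le N(t)^2(1+x^2).$$
Hence (2.1) and (2.2), with $w=g(z)$, give
$$|u(z+x+iy)-g(z)|\le1+e^{y^2/4}N(t)(1+|x|).$$
By (2.4),
$$|g(z+x+iy)-g(z)|\le1+\sqrt2e^{y^2/2}N(t)(1+|x|).$$
Cauchy's estimate on the unit circle about $z+i$ now yields $N(t+1)\le CN(t)$. The slope of $\log N$ therefore increases to a finite limit $\tau\ge0$.

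Suppose that $\tau>0$, so that $N(t)\to\infty$. Choose $z_k$ with $\operatorname{Im}z_k=k$ and $|g'(z_k)|\ge N(k)/2$, and put
$$f_k(z)=\{g(z_k+z)-g(z_k)\}/N(k).$$
Then $|f_k'(z)|\le N(k+\operatorname{Im}z)/N(k)$. This ratio is at most $e^{\tau|\operatorname{Im}z|}$ and tends to $e^{\tau\operatorname{Im}z}$. By Montel's theorem, a subsequence of $f_k$ converges locally uniformly to an entire $f$ with $|f'(z)e^{i\tau z}|\le1$ and $f'(0)\ne0$. Liouville's theorem gives $f(z)=b(e^{-i\tau z}-1)$ with $b\ne0$.

On the other hand, $|f_k(x)|\le|x|$ for real $x$, and
$$Ef_k(Z)^2-\{Ef_k(Z)\}^2=v_g(z_k)/N(k)^2\to0 .$$
By dominated convergence, $b^2(e^{-2\tau^2}-e^{-\tau^2})=0$, which is impossible.

So $\tau=0$ and $N$ is constant. By Liouville's theorem $g'$ is constant. It equals 1 because $g$ is nondecreasing and $v_g=1$. ∎

Next we make this quantitative. The plan of passing to a large disc and returning by a smoothing inequality comes from Sapogov's (1951) stability theorem for Cramér's decomposition, where the rate $(\log 1/\delta)^{-1/2}$ also appears.

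**LEMMA 3.** *Let $g\in\mathcal G$ and $L\ge C$. If $|v_g(\theta)-1|\le e^{-L^2}$ for $-L\le\theta\le L$, then*
$$|g(x)-g(0)-x|\le C/L\qquad(|x|\le L/40).$$

PROOF. Apply the two constants theorem to $v_g-1$ in the upper and lower halves of the disc $|z|<L/4$. At points with $|z|\le L/10$, the diameter has harmonic measure at least $1-(4/\pi)\arctan(0.4)>1/2$. In view of (2.3),
$$|v_g(z)-1|\le Ce^{-L^2/2+L^2/32}\le L^{-2}\qquad(|z|\le L/10). \tag{2.5}$$

Put $h(x)=g(x)-x$ and $\lambda=L/20$, and define
$$\eta(\theta)=v_h(\theta)^{1/2},\qquad \omega(\theta)=\sup_{|x|\le1}|h(\theta+x)-Hh(\theta)| .$$
Both are bounded by $C$ on the whole line. Moreover,
$$\sup_{|\theta|\le\lambda}\eta(\theta)\to0\quad\text{as }L\to\infty, \tag{2.6}$$
uniformly over all $g$ satisfying the hypothesis. Indeed, take any such $g_j$, with $L_j\to\infty$ and $|\theta_j|\le L_j/20$. By Helly's theorem, a subsequence of $g_j(\theta_j+\cdot)-g_j(\theta_j)$ converges pointwise to a member of $\mathcal G$. By dominated convergence the limit has variance function 1, so it is the identity by Lemma 2. The corresponding values $\eta(\theta_j)$ then tend to zero.

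We claim that, for each $\varepsilon\in(0,1)$ and all $L\ge L_0(\varepsilon)$,
$$\omega(\theta)\le\varepsilon\eta(\theta)+C/L\qquad(|\theta|\le\lambda). \tag{2.7}$$
Fix such a $\theta$. Put $k(x)=h(\theta+x)-Hh(\theta)$ and $U=Hk$, so that $U(0)=0$ and $Ek(Z)^2=\eta(\theta)^2$. Expanding the variance gives, for real and hence for complex $z$,
$$v_g(\theta+z)=1+2U'(z)+H(k^2)(z)-U(z)^2. \tag{2.8}$$
Let $\beta=\eta(\theta)+1/L$, which is small by (2.6). By (2.1), (2.5) and (2.8),
$$2|U'(iy)|\le|U(iy)|^2+\beta^2e^{y^2/2}\qquad(|y|\le\lambda).$$
Let $y_0=2(\log1/\beta)^{1/2}$. Then $\beta^2e^{y_0^2/2}=1$ and $y_0\le2(\log L)^{1/2}\le\lambda$. We have
$$|U(iy)|<\beta^2e^{y^2/2}\qquad(|y|\le y_0).$$
For at a point of equality nearest to zero, the differential inequality would give
$$|U(iy)|\le\beta^2\int_0^{|y|}e^{t^2/2}\,dt<\beta^2e^{y^2/2}.$$
(The function $e^{y^2/2}-\int_0^ye^{t^2/2}dt$ is smallest at $y=1$, where it is positive.)

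For $y_0\le|y|\le\lambda$ we use instead (2.1), (2.2) and (2.5), with $w=u(\theta)$. Since $U(iy)=u(\theta+iy)-u(\theta)-iy$, they give $|U(iy)|\le Ce^{y^2/4}$.

The Fourier transform of $q=k\varphi$ is $\hat q(y)=e^{-y^2/2}U(iy)$. The two bounds on $U$ yield
$$\int_{-\lambda}^{\lambda}|\hat q(y)|\,dy\le2y_0\beta^2+C\beta/y_0. \tag{2.9}$$
Because $g$ is nondecreasing and $|k(x)|\le C(1+|x|)$, we have $q(x+t)-q(x)\ge-Ct$ for $t\ge0$. So Esseen's smoothing argument applies, as follows. Let $\kappa(x)=(1-\cos\lambda x)/(\pi\lambda x^2)$, $s=12/\lambda$ and $\Delta=\sup|q|$. The density $\kappa$ has mass less than $1/8$ outside $[-s,s]$, whence
$$(q*\kappa)(x-s)-Cs-\Delta/4\le q(x)\le(q*\kappa)(x+s)+Cs+\Delta/4 .$$
The Fourier transform of $\kappa$ vanishes outside $[-\lambda,\lambda]$, so $|q*\kappa|$ is bounded by the integral in (2.9). Therefore
$$\varphi(1)\,\omega(\theta)\le\Delta\le C\beta(y_0\beta+1/y_0)+C/L .$$
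As $\beta\to0$ we have $y_0\beta+1/y_0\to0$, so (2.7) follows from (2.6).

It remains to absorb the term $\varepsilon\eta$. With $j$ ranging over the integers, we have $|h(\theta+x)-h(\theta)|\le2\sum_{|j|\le|x|}\omega(\theta+j)$. Hence, for an absolute $C_1\ge1$,
$$\eta(\theta)\le C_1\sup_j2^{-|j|}\omega(\theta+j). \tag{2.10}$$
Take $\varepsilon=1/(2C_1)$. Fix $|\theta_0|\le L/40$ and let $M=\sup_\theta2^{-|\theta-\theta_0|}\omega(\theta)$, which is finite. By (2.7) and (2.10), the terms with $|\theta|\le\lambda$ are at most $M/2+C/L$. The other terms are at most $C2^{-L/40}$. Thus $M\le C/L$.

It follows that $\omega$ and $\eta$ are at most $C/L$ on $[-L/40,L/40]$. On that interval $|h-Hh|\le C/L$, while (2.8) at $z=0$ gives $|(Hh)'|\le C/L^2$. These two bounds prove the lemma. ∎

The third lemma concerns the remote observations. If their contribution to the bootstrap variance is bounded with high probability, then it is negligible. The reason is that a barely detectable change in the sample multiplies this contribution by a large factor.

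**LEMMA 4.** *Let $R\ge C$ and $n\ge e^{100R^2}$. For a nonrandom measure $\nu$, let $T$ be either*
$$\int_{(-\sqrt n,-R)}P_*(\xi^*\le x)\,\nu(dx)\qquad\text{or}\qquad\int_{[R,\sqrt n)}P_*(\xi^*>x)\,\nu(dx).$$
*If $P(T>4)\le e^{-R^2/3}$, then $P(T>e^{-cR^2})\le e^{-cR^2}$.*

PROOF. We treat $T=\int B(\Gamma(x))\,\nu(dx)$, using about $r$ only that $r\ge n/2$. The other case is the mirror image, with $n+1-r$ in place of $r$.

For $0<p\le p'\le1/2$, termwise comparison of the binomial probabilities gives
$$\frac{B(p')}{B(p)}\ge\Big\{\frac{p'(1-p')}{p(1-p)}\Big\}^{n/2}\ge\Big(\frac{p'}{p}\Big)^{n(1/2-p')}. \tag{2.11}$$
The last step holds because the derivative of $\log\{p(1-p)\}$ with respect to $\log p$ is at least $1-2p$.

Cut $(-\sqrt n,\sqrt n)$ into $J$ equal cells, where $J$ is even and $e^{R^2}\le J\le2e^{R^2}$. Let $x_0$ be the right endpoint of the tenth cell. Write $T=T_1+T_2$ according to the zones (I) $x<x_0$ and (II) $x_0\le x<-R$.

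*Zone* (I). Replace $W_n$ by a point drawn uniformly from $(-\sqrt n,\min_{i<n}W_i)$. Let $\Gamma'$ and $T'$ refer to the new sample. The law of the new ordered sample has density $1/(n\Lambda(w_{(2)}))$ with respect to the old one, where $w_{(2)}$ is the second smallest point. Under the new law, $n\Lambda(w_{(2)})\le t$ has probability at most $t$. Taking $t=e^{-R^2/6}$, we get
$$P(T'>4)\le t+P(T>4)/t\le2e^{-R^2/6}.$$
Outside an event of probability at most $10/J+J/n$, we have $W_n>x_0$ and $\Gamma(x_0)\le20/J$. Then $\Gamma'(x)=\Gamma(x)+1/n\le1/4$ at every $x<x_0$ with $\Gamma(x)>0$. At such $x$, (2.11) gives
$$B(\Gamma'(x))\ge e^{1/(8\Gamma(x))}B(\Gamma(x))\ge e^{J/160}B(\Gamma(x)).$$
Since $B(0)=0$, it follows that $T_1\le e^{-J/160}T'$.

*Zone* (II). Return to the original sample, and change the sign of each positive $W_i$ independently with probability $\varepsilon=R/(4\sqrt n)$. Let $\Gamma''$ and $T''$ refer to the result. The likelihood ratio of the new sample has second moment $(1+\varepsilon^2)^n\le e^{R^2/16}$. By the Cauchy–Schwarz inequality, $P(T''>4)\le e^{-R^2/8}$.

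By Chebyshev's inequality, outside an event of probability $CJ^2/(n\varepsilon)\le e^{-R^2}$, each cell holds at most $1.1n/J$ original points and each negative cell receives at least $0.9n\varepsilon/J$ new ones. A point $x$ of zone (II) has at least ten whole cells to its left, so
$$\Gamma''(x)\ge p':=(1+\varepsilon/2)\Gamma(x).$$
By Hoeffding's inequality, $\Gamma(-R)\le1/2-R/(4\sqrt n)$ outside an event of probability $e^{-R^2/8}$. In that case $p'\le1/2-R/(8\sqrt n)$, and (2.11) gives
$$B(\Gamma''(x))\ge(1+\varepsilon/2)^{R\sqrt n/8}B(\Gamma(x))\ge e^{R^2/128}B(\Gamma(x)).$$
Thus $T_2\le e^{-R^2/128}T''$.

Together, the two zones give $T\le8e^{-R^2/128}$ outside an event of probability $Ce^{-R^2/8}$. ∎

## 3. The main results.

We first combine the preceding lemmas to show that (1.1) forces the quantile function to be nearly linear, with the correct slope.

**LEMMA 5.** *Suppose that (1.1) holds with $1/n\le\delta\le c$, and put $R=(\log1/\delta)^{1/2}/10$. Then $|G(x)-x|\le C/R$ for $|x|\le cR$.*

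PROOF. Here $R$ is large and $n\ge e^{100R^2}$. Let $\Omega$ be the part of $\Omega_n$ on which $|V_*G(\xi^*)-1|\le\delta$, so that $P(\Omega^c)\le C\delta$. We shall twice use the identity $\operatorname{Var}Y=E(Y-Y')_+^2$, where $Y'$ is an independent copy of $Y$.

For $|x|\le R+1$, Lemma 1(i) gives
$$P(x\le\xi\le x+1)\ge\varphi(R+2)-Cn^{-1/2}>P(\Omega^c).$$
So some sample in $\Omega$ has $x\le\xi\le x+1$. For that sample, $P_*(\xi^*\le x)$ and $P_*(\xi^*\ge x+1)$ both exceed $1/8$. Hence $\{G(x+1)-G(x)\}^2/64\le2$, and $G(x+1)-G(x)<12$. The nonrandom function
$$g(x)=G(\max\{-R,\min\{x,R\}\})$$
therefore belongs to $\mathcal G$.

Now $E_*\{G(\xi^*)-g(\xi^*)\}^2=T_-+T_+$, where
$$T_-=E_*\{G(-R)-G(\xi^*)\}_+^2,\qquad T_+=E_*\{G(\xi^*)-G(R)\}_+^2 .$$
These have the two forms in Lemma 4, with $\nu[x,-R)=\{G(-R)-G(x)\}^2$ and $\nu[R,x)=\{G(x)-G(R)\}^2$ respectively. On $\Omega\cap\{|\xi|\le R-1\}$, both $P_*(\xi^*\ge-R)$ and $P_*(\xi^*\le R)$ exceed $1/2$. On that event $T_\pm\le2V_*G(\xi^*)\le4$. Its complement has probability at most $e^{-R^2/3}$, so Lemma 4 applies to $T_-$ and $T_+$.

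The triangle inequality for standard deviations, together with (1.2), now gives
$$P(|v_g(\xi)-1|>e^{-4L^2})\le e^{-4L^2}, \tag{3.1}$$
where $L=c_1R$ and $c_1\in(0,1)$ is absolute. For $|\theta|\le L$, Lemma 1(i) gives
$$P(|\xi-\theta|\le e^{-2L^2})\ge2e^{-2L^2}\varphi(L+1)-Cn^{-1/2}>e^{-4L^2}.$$
So by (3.1) there is a point within $e^{-2L^2}$ of $\theta$ at which $|v_g-1|\le e^{-4L^2}$. By (2.3) and Cauchy's estimate, $|v_g'|\le C$ on the real line. Hence $|v_g(\theta)-1|\le e^{-L^2}$ for $|\theta|\le L$, and Lemma 3 completes the proof. ∎

We can now answer the question of Section 1. Neither of the following theorems has a smoothness or tail condition.

**THEOREM 1.** *There are absolute constants $C,c>0$ with the following property. Let $n\ge1$, $F$, $\sigma>0$ and $\delta\in(0,1/2]$ satisfy (1.1). Then*
$$\sup_x|P(\sqrt n(m_n-\mu)\le\sigma x)-\Phi(x)|\le C(\log1/\delta)^{-1/2}, \tag{3.2}$$
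*and the same bound holds with $\hat\sigma_n$ in place of $\sigma$. Moreover, with probability at least $1-C\delta^c$,*
$$\sup_x|P_*(\sqrt n(m_n^*-m_n)\le\sigma x)-\Phi(x)|\le C(\log1/\delta)^{-1/2}. \tag{3.3}$$
*As a bound uniform in $n$ and $F$, (3.2) is of the best possible order as $\delta\to0$.*

**THEOREM 2.** *There is an absolute constant $c_0>0$ such that, for all $n\ge1$, all $F$ and all $\sigma>0$,*
$$P(|\hat\sigma_n^2/\sigma^2-1|>c_0n^{-1/4})>c_0 .$$

Thus no distribution improves on the order that Hall and Martin found in the smooth case. We prove Theorem 2 first, since it removes the restriction $\delta\ge1/n$ from Lemma 5.

PROOF OF THEOREM 2. Fix $\delta_1\le1/10$ so small that Lemma 5, with $\delta=\delta_1$, gives
$$|G(x)-x|\le1/10\qquad(|x|\le7). \tag{3.4}$$
Suppose that the assertion fails for some $n$, $F$, $\sigma$ and some $c_0\le\delta_1$. We show that $c_0$ is then bounded below by an absolute constant. Let $n_1\ge1/\delta_1$ be a large absolute integer, and write $V=V_*G(\xi^*)$.

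First let $n\ge n_1$. Then (1.1) holds with $\delta_1$, so (3.4) holds. Move each $W_i\in(4,5]$ to $W_i+2$, independently with probability $n^{-1/4}/10$. Let $\ell$ be the number of points moved, and let $\Gamma'$ and $V'$ refer to the new sample. The likelihood ratio has second moment $(1+1/(100n))^n$. So the laws of the two samples differ by less than $1/10$ in total variation.

Consider the event on which $\Omega_n$ occurs and
$$|\xi|\le1,\qquad A\le3,\qquad \tfrac1{40}\le\ell n^{-1/4}\le\tfrac1{10},\qquad \max(|V-1|,|V'-1|)\le c_0n^{-1/4}.$$
Its probability is at least $0.68-0.03-0.3-o(1)$, which is positive. Fix an outcome in it.

On $[4,7]$, both $\Gamma$ and $\Gamma'$ lie within $6/\sqrt n$ of $1/2$. In that range the beta density $dB/dp$ lies between $c\sqrt n$ and $C\sqrt n$. Hence the function $D(x)=B(\Gamma(x))-B(\Gamma'(x))$, which vanishes outside $[4,7)$, satisfies
$$0\le D\le Cn^{-1/4},\qquad D\ge c_2n^{-1/4}\ \text{ on }[5,6),$$
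with $c_2>0$ absolute.

Put $b=E_*G(\xi^*)$. We have $P_*(\xi^*\le2)>1/2$, and a mean is within one standard deviation of a median. So $b\le2.1+\sqrt2<3.6$. By (3.4), $(G-b)^2$ is nondecreasing on $[4,7]$ and increases by at least 1 between 5 and 6. Therefore
$$2c_0n^{-1/4}\ge V'-V=\int D\,d(G-b)^2-\Big(\int D\,dG\Big)^2\ge c_2n^{-1/4}-Cn^{-1/2}.$$
For $n_1$ large, this gives $c_0\ge c_2/4$.

If $n=1$, then $V=0$ and the assertion cannot fail. Let $2\le n<n_1$. Cut $(-\sqrt n,\sqrt n)$ into $M=2n_1^{n_1}+2$ equal cells, and suppose that $c_0<M^{-n_1}$. Then every assignment of the $W_i$ to cells is realized by some sample with $1/2\le V\le2$. Putting all the points in one interior cell shows that $G$ increases by at least 1 across that cell. Now put $W_1$ in the first cell and $W_2$ in the last. Each of them is the bootstrap median with probability at least $n^{-n}$, so $V\ge n^{-2n}(M-2)^2\ge4$. This contradiction shows that $c_0\ge M^{-n_1}$. ∎

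PROOF OF THEOREM 1. By enlarging $C$, we may assume that $\delta$ is small. Theorem 2 and (1.1) imply $\delta>c_0n^{-1/4}$, so $n>(c_0/\delta)^4\ge1/\delta$. Lemma 5 therefore applies.

By Lemmas 5 and 1(i), outside an event of probability $C\delta^c$ we have $|\xi|\le cR$ and $|G(\xi)-\xi|\le C/R$. Another use of Lemma 1(i) gives (3.2). Outside a further event of probability $\delta$, multiplying $G(\xi)$ by $\sigma/\hat\sigma_n$ changes it by at most $C\delta R\le C/R$. This gives the studentized version.

Next, $\sqrt n(m_n^*-m_n)/\sigma=G(\xi^*)-G(\xi)$. On $\Omega_n\cap\{|\xi|\le cR/2\}$, this is within $C/R$ of $\xi^*-\xi$, except with $P_*$-probability $C\delta^c$. So Lemma 1(iii) gives (3.3). The optimality of the order was shown in the Example. ∎

For a fixed $F$, it follows that the bootstrap variance cannot converge to a wrong positive finite constant.

**COROLLARY 1.** *Let $F$ be arbitrary. If $\hat\sigma_n^2$ converges in probability to a constant $\sigma^2\in(0,\infty)$, then $F$ is differentiable at $\mu$, $\sigma^2=1/(4F'(\mu)^2)$, and $\sqrt n(m_n-\mu)\to N(0,\sigma^2)$ in law.*

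PROOF. Condition (1.1) holds with some $\delta_n\to0$, which we may take to be at least $1/n$. Theorem 1 gives the limit law. Write $G_n$ for $G$. By Lemma 5, $G_n(x)\to x$ locally uniformly. Given a small $t\ne0$, take $n=\lceil1/(4t^2)\rceil$ and $x=2\sqrt n\,t$. As $t\to0$ we have $|x|\to1$, and so
$$\{Q(1/2+t)-\mu\}/t=2\sigma G_n(x)/x\to2\sigma .$$
Since $Q(p)\le y$ if and only if $p\le F(y)$, it follows that $F(\mu)=1/2$ and $F'(\mu)=1/(2\sigma)$. ∎

Under Babu's tail condition we obtain the full analogue of Raikov's theorem, with arbitrary norming constants.

**COROLLARY 2.** *Let $E\log(1+|X_1|)<\infty$, and let $\sigma_n>0$ be constants. Then $\hat\sigma_n^2/\sigma_n^2\to1$ in probability if and only if $\sqrt n(m_n-\mu)/\sigma_n\to N(0,1)$ in law. The "only if" part holds without the moment condition.*

PROOF. The "only if" part is contained in Theorem 1. For the other part we follow the uniform integrability argument of Ghosh et al. (1984) and Babu (1986).

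Define $G_n$ using $\sigma_n$. Both $\xi$ and $G_n(\xi)$ tend to $N(0,1)$, and $G_n$ is nondecreasing. Hence $G_n(x)\to x$ locally uniformly. Put $\rho(t)=Q(1/2+t)-Q(1/2-t)$. Choosing $n$ as in the last proof, we find that $\rho(2t)/\rho(t)\to2$ as $t\downarrow0$. So there is a $t_0>0$ such that
$$0<\rho(t)\le4(t/s)^2\rho(s)\qquad(0<s\le t\le t_0).$$
Take $s=1/(2\sqrt n)$. For large $n$, and some $K$ not depending on $n$, we obtain
$$\sqrt n/\sigma_n\le Kn,\qquad |G_n(x)|\le K(1+x^2)\quad(|x|\le2t_0\sqrt n).$$
By the Borel–Cantelli lemma, $\max_{i\le n}|X_i|\le e^{o(n)}$ a.s., and therefore $|G_n(\xi^*)|\le e^{o(n)}$. Apply Lemma 1(ii) separately to $|\xi^*|\le2t_0\sqrt n$ and to its complement. This shows that $E_*G_n(\xi^*)^4$ is bounded in probability. By Lemma 1, $\xi$ is bounded in probability, and the conditional law of $G_n(\xi^*)-\xi$ tends to $N(0,1)$ in probability. Hence $V_*G_n(\xi^*)\to1$ in probability. ∎

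## 4. Some remarks.

The example of Ghosh et al. shows that the "if" part of Corollary 2 needs some tail condition; we do not claim that Babu's is the weakest. With Theorem 1, their example shows that stability of the bootstrap variance of the median is strictly stronger than normal convergence of its bootstrap distribution. Since Theorem 1 concerns a single sample size, it also applies along subsequences and when $F$ changes with $n$.

There is no such converse for general statistics. Let the $X_i$ be fair Bernoulli variables and $S_n=(-1)^{X_1+\cdots+X_n}$. The bootstrap variance of $S_n$ is $1-(1-2\bar X_n)^{2n}$, which tends to 1 a.s., although $S_n$ takes only two values. In the same way, Lemma 3 fails without monotonicity. For $g(x)=\operatorname{sign}\sin(Mx)$, the function $v_g$ tends to 1 uniformly as $M\to\infty$.

Lemma 2 says that the only monotone transformations which exactly stabilize the variance of the family $N(\theta,1)$ at a positive finite value are affine. The growth condition in the definition of $\mathcal G$ is automatic after rescaling, by the first step in the proof of Lemma 5. For the general relation between normalizing and variance stabilizing transformations, see Efron (1982).

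The constants in Theorems 1 and 2 are absolute, but our proof does not give their values, because (2.6) was obtained by compactness.
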